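# Incremental Dissipativity Analysis of Discrete-Time Nonlinear Systems using the Mean Value Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental dissipativity certifies performance between any two trajectories of a nonlinear system. For discrete-time systems on a convex domain, Koelewijn and Tóth (2021) showed that it follows from a pointwise matrix inequality on the Jacobians, for a constant quadratic storage function and a (Q,S,R) supply function with $R\prec0$ or $R=0$. Existing arguments for results of this type pass from derivatives to increments by averaging, and then need a convexity inequality. In this paper, the theorem is proved by applying the scalar mean value theorem once and expanding a square. No integral or auxiliary lemma is needed. The proof covers all differentiable systems on an open convex domain, all positive semi-definite storage matrices and all $R\preceq0$. For the given storage function, the inequality is also necessary. An example shows that the sign condition on $R$ cannot be omitted.

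## 1. Introduction

Dissipativity (Willems (1972)) treats stability and performance through one energy inequality, which for linear systems becomes a *Linear Matrix Inequality* (LMI). For nonlinear systems, the classical inequality refers to a single equilibrium, which is too restrictive for tracking and disturbance rejection. Incremental stability (Angeli (2002)) and contraction (Lohmiller and Slotine (1998)) compare trajectories with each other instead. Corresponding dissipativity notions in continuous time are studied in Forni and Sepulchre (2013) and Verhoek et al. (2020).

For *Discrete-Time* (DT) systems, a Jacobian test for incremental stability can be found in Tran et al. (2016, Theorem 14). The test for incremental (Q,S,R)-dissipativity is the main result of Koelewijn and Tóth (2021, Theorem 6), who make it computable through the *Linear Parameter-Varying* (LPV) framework. Their proof joins two solutions by a family of solutions, differentiates the family, and estimates four terms with the help of a norm integral inequality. Koelewijn et al. (2024) use Jacobians averaged over a segment to study time differences, obtain the same LMI there for $R\preceq0$, and also treat state-dependent storage functions.

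The shortest earlier route known to us integrates along a straight segment and applies the Cauchy–Schwarz inequality. Wang and Manchester (2019, Proposition 1) use it for integral quadratic constraints, and it can be adapted to one step of a DT system. A variant places the increment in the convex hull generated by the Jacobians, as in global linearization (Boyd et al. (1994)), and then uses convexity of the constraint. Both need a vector-valued averaging statement followed by a convexity estimate.

The contribution of this paper is a proof that needs neither. It starts from a classical device: pair a vector function with a fixed vector and apply the scalar mean value theorem. Rudin (1976, Theorem 5.19) does this with the Euclidean product, and the device also underlies Demidovich's convergence criterion, see Pavlov et al. (2004). Here, the *graph* of the system is paired with its own chord through the *indefinite* form that defines the dissipation inequality. The theorem then follows from a Pythagorean identity. We have not found this step in the literature. The theorem itself is due to Koelewijn and Tóth, and we claim no priority for the mild relaxations of its hypotheses or for its elementary converse.

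Section 2 fixes the setting and Section 3 contains the proof. Section 4 gives the regional version used in LPV analysis, Section 5 presents two examples, and Section 6 concludes.

### 1.1 Notation

We write $\mathbb N=\{0,1,\dots\}$, $\mathbb S^n$ for the real symmetric $n\times n$ matrices, and $\operatorname{col}(\cdot)$ for vertical stacking. The symbols $\succ,\succeq,\prec,\preceq$ denote (semi-)definiteness, and $\|\cdot\|_2$ is the $\ell_2$ norm of a sequence. A factor $(\star)$ repeats the factor on the right, as in $(\star)^\top Pv=v^\top Pv$.

## 2. Problem Statement

The systems under study are

$$
x(k+1)=f(x(k),w(k)),\qquad z(k)=h(x(k),w(k)),\qquad k\in\mathbb N. \tag{1}
$$

Here $\mathcal X\subseteq\mathbb R^{n_\mathrm x}$ and $\mathcal W\subseteq\mathbb R^{n_\mathrm w}$ are open and convex, $f:\mathcal X\times\mathcal W\to\mathcal X$ and $h:\mathcal X\times\mathcal W\to\mathbb R^{n_\mathrm z}$. Each initial state in $\mathcal X$ and each input sequence in $\mathcal W$ determine a solution $(x,w,z)$. The set of all solutions is $\mathfrak B$.

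**Definition 1 (Incremental dissipativity, Koelewijn and Tóth (2021)).** Let $V:\mathcal X\times\mathcal X\to[0,\infty)$ satisfy $V(x,x)=0$. System (1) is incrementally dissipative with storage function $V$ and supply function $s$ if

$$
V(x(k+1),\tilde x(k+1))-V(x(k),\tilde x(k))\le s(w(k),\tilde w(k),z(k),\tilde z(k)) \tag{2}
$$

for all $k\in\mathbb N$ and all $(x,w,z),(\tilde x,\tilde w,\tilde z)\in\mathfrak B$.

We take

$$
V(x,\tilde x)=(\star)^\top P(x-\tilde x),\qquad
s(w,\tilde w,z,\tilde z)=(\star)^\top\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\begin{bmatrix}w-\tilde w\\z-\tilde z\end{bmatrix}, \tag{3}
$$

with $P\in\mathbb S^{n_\mathrm x}$, $Q\in\mathbb S^{n_\mathrm w}$, $R\in\mathbb S^{n_\mathrm z}$ and $S\in\mathbb R^{n_\mathrm w\times n_\mathrm z}$. The problem is to decide (2) from the Jacobians

$$
A_\delta=\frac{\partial f}{\partial x},\qquad B_\delta=\frac{\partial f}{\partial w},\qquad C_\delta=\frac{\partial h}{\partial x},\qquad D_\delta=\frac{\partial h}{\partial w}.
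$$

Apart from the chain rule, the only result from analysis that we use is the mean value theorem (Rudin (1976, Theorem 5.10)): if $\varphi:[0,1]\to\mathbb R$ is differentiable, then $\varphi(1)-\varphi(0)=\varphi'(\lambda)$ for some $\lambda\in(0,1)$.

## 3. Incremental Stability and Performance Analysis

### 3.1 Incremental Dissipativity

**Theorem 2 (Incremental (Q,S,R)-dissipativity).** *Let $f$ and $h$ be differentiable, $P\succeq0$ and $R\preceq0$. System (1) is incrementally dissipative with the storage and supply functions (3) if and only if, at every point of $\mathcal X\times\mathcal W$,*

$$
(\star)^\top\begin{bmatrix}-P&0\\0&P\end{bmatrix}\begin{bmatrix}I&0\\A_\delta&B_\delta\end{bmatrix}
-(\star)^\top\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}\begin{bmatrix}0&I\\C_\delta&D_\delta\end{bmatrix}\preceq0. \tag{4}
$$

Theorem 6 of Koelewijn and Tóth (2021) is the "if" part for continuously differentiable $f,h$, with $P\succ0$ and with $R\prec0$ or $R=0$.

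**Proof.** For $\xi=\operatorname{col}(x,w)$, set

$$
G(\xi)=\begin{bmatrix}x\\w\\f(x,w)\\h(x,w)\end{bmatrix},\qquad
M=\begin{bmatrix}-P&0&0&0\\0&-Q&0&-S\\0&0&P&0\\0&-S^\top&0&-R\end{bmatrix}.
$$

Then (4) reads $G'(\xi)^\top M\,G'(\xi)\preceq0$. Inequality (2) reads $d^\top Md\le0$, where $d=G(\xi)-G(\tilde\xi)$ and $\xi,\tilde\xi$ are the state–input values of the two solutions at time $k$.

*Sufficiency.* The segment from $\tilde\xi$ to $\xi$ lies in $\mathcal X\times\mathcal W$. Apply the mean value theorem to the scalar function $\lambda\mapsto d^\top M\,G(\tilde\xi+\lambda(\xi-\tilde\xi))$. This gives a point $\bar\xi$ on the segment for which $t=G'(\bar\xi)(\xi-\tilde\xi)$ satisfies $d^\top Md=d^\top Mt$. Expanding the square therefore yields

$$
d^\top Md=t^\top Mt-(t-d)^\top M(t-d). \tag{5}
$$

By (4), $t^\top Mt\le0$. Both $t$ and $d$ begin with the block $\xi-\tilde\xi$, so $t-d=\operatorname{col}(0,0,a,b)$ for some $a,b$, and

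$$
(t-d)^\top M(t-d)=a^\top Pa-b^\top Rb\ge0.
$$

Hence $d^\top Md\le0$, which is (2).

*Necessity.* Every point of the open set $\mathcal X\times\mathcal W$ is the initial state–input value of a solution. So, for any $\xi$ in this set, any vector $v$ and small $\varepsilon>0$, (2) gives $(\star)^\top M\,(G(\xi+\varepsilon v)-G(\xi))\le0$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$ to obtain (4). $\square$

**Remark 3.** Identity (5) is Pythagoras' theorem for the form $M$: the mean value theorem selects a tangent $t$ whose deviation from the chord $d$ is $M$-orthogonal to $d$. In general, no tangent *equals* the chord, which is why earlier arguments average over all tangents. Orthogonality is only one scalar equation, so a single tangent can satisfy it.

**Remark 4.** Even in its shortest form, the integral argument has three ingredients:

1. the fundamental theorem of calculus for $f$ and $h$ along the segment;
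2. a separation of the dissipation inequality into terms that are constant, linear and quadratic in their derivatives;
3. the inequality $(\star)^\top N\int_0^1\phi\le\int_0^1\phi^\top N\phi$ for $N\succeq0$, which needs its own proof (Koelewijn and Tóth (2021, Lemma 16)).

The proof above replaces the first by the scalar mean value theorem and the other two by the expansion (5). In particular, $Q$ and $S$ need no separate treatment, and neither continuity nor integrability of the Jacobians is used.

### 3.2 Nonlinear Performance

The gain and passivity guarantees of Koelewijn and Tóth (2021) follow by summation.

**Corollary 5 (Incremental gain and passivity).** *Let $f,h$ be differentiable, let $P\succeq0$, and let (4) hold on $\mathcal X\times\mathcal W$. Take two solutions and put $V_0=V(x(0),\tilde x(0))$.*

1. *If $(Q,S,R)=(\gamma^2I,0,-I)$ and $w-\tilde w\in\ell_2$, then $\|z-\tilde z\|_2^2\le\gamma^2\|w-\tilde w\|_2^2+V_0$.*
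2. *If $n_\mathrm w=n_\mathrm z$ and $(Q,S,R)=(0,I,0)$, then $2\sum_{j=0}^k(w(j)-\tilde w(j))^\top(z(j)-\tilde z(j))\ge-V_0$ for all $k\in\mathbb N$.*

**Proof.** Theorem 2 gives (2). Sum it from $0$ to $k$ and use $V\ge0$. For the first claim, let $k\to\infty$. $\square$

## 4. Convex Analysis using the LPV Framework

In practice, (4) is verified on a bounded region by embedding the Jacobians in an LPV model (Koelewijn and Tóth (2021, Theorem 15)). Because the proof of Theorem 2 involves one time step and one segment, it applies directly, and the region need not be invariant.

**Corollary 6 (Regional LPV analysis).** *Let $f,h$ be differentiable, $P\succeq0$, $R\preceq0$, and let $\mathcal D\subseteq\mathcal X\times\mathcal W$ be convex. Suppose that a scheduling map $\psi:\mathcal D\to\mathcal P$ and matrix functions $A,B,C,D$ on $\mathcal P$ satisfy $A\circ\psi=A_\delta,\dots,D\circ\psi=D_\delta$ on $\mathcal D$. Suppose also that (4) holds with $A(\rho),\dots,D(\rho)$ in place of the Jacobians, for all $\rho\in\mathcal P$. Then (2) holds at every time $k$ at which $(x(k),w(k))$ and $(\tilde x(k),\tilde w(k))$ both lie in $\mathcal D$.*

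**Proof.** The sufficiency argument uses (4) only at $\bar\xi$. This point lies in $\mathcal D$ by convexity, so we may take $\rho=\psi(\bar\xi)$. $\square$

## 5. Example

The first example illustrates (5). Take $\mathcal X=\mathbb R^2$, $\mathcal W=\mathbb R$ and

$$
f(x,w)=\operatorname{col}(0,\sin x_1),\qquad h=0,\qquad P=I,\qquad Q=S=R=0.
$$

The left side of (4) is $\operatorname{diag}(-\sin^2x_1,-1,0)\preceq0$. For $x=\operatorname{col}(\pi,0)$, $\tilde x=0$ and $w=\tilde w=0$, the scalar function in the proof is $-\pi^2\lambda$. Every $\lambda\in(0,1)$ is then a mean value point, and (5) becomes

$$
-\pi^2=-\pi^2\sin^2(\pi\lambda)-\pi^2\cos^2(\pi\lambda).
$$

This system also shows that the original proof needs a small repair. Inequality (21) of Koelewijn and Tóth (2021) asserts

$$
\Delta_\mathrm k\Big[(\star)^\top P\!\int_0^1\delta x(k,\lambda)\,d\lambda\Big]\le\int_0^1\Delta_\mathrm k\big[(\star)^\top P\,\delta x(k,\lambda)\big]\,d\lambda. \tag{6}
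$$

Here $\Delta_\mathrm k$ is the forward time difference, and $\delta x$ is the $\lambda$-derivative of the solution starting at $\tilde x(0)+\lambda(x(0)-\tilde x(0))$. With the two states above as initial states, $\delta x(1,\lambda)=\operatorname{col}(0,\pi\cos\pi\lambda)$ and $\delta x(2,\lambda)=0$. At $k=1$, (6) would therefore give $0\le-\pi^2/2$. The inequality is valid at $k=0$, where $\delta x$ does not depend on $\lambda$, so that proof is repaired by restarting the interpolation at each step. The proof of Theorem 2 does not use (6).

The second example shows that the hypothesis $R\preceq0$ cannot be omitted. Take $\mathcal X=\mathcal W=\mathbb R$ and

$$
f=0,\qquad h(x,w)=\operatorname{col}(\cos w-1,\sin w),\qquad P=1,\quad Q=-1,\quad S=0,\quad R=I.
$$

The left side of (4) is $\operatorname{diag}(-1,0)\preceq0$. However, the solutions with $x\equiv\tilde x\equiv0$, $w\equiv2\pi$ and $\tilde w\equiv0$ have equal outputs. For them, (2) would read $0\le-4\pi^2$, whatever the storage function.

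## 6. Conclusion

For differentiable DT systems on an open convex domain, with a constant storage matrix $P\succeq0$ and with $R\preceq0$, the Jacobian LMI of Koelewijn and Tóth is equivalent to the incremental dissipation inequality. The substantive direction takes one application of the scalar mean value theorem and the identity (5). The gain, passivity and regional LPV guarantees follow at once. State-dependent storage functions have not been considered here; for these, see Koelewijn et al. (2024).
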